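# LOWER BOUNDS ON THE PROCESSING TIME OF RANGE-EFFICIENT DISTINCT COUNTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavan and Tirthapura [*SIAM J. Comput.*, 37 (2007), pp. 359–379] estimate $F_0$, the size of the union of a stream of intervals in $[1,n]$, to relative error $\epsilon$ with logarithmic amortized time per interval. They note the absence of time lower bounds. We prove two. (1) In the cell-probe model with $w\ge\log n$ bits per cell and unlimited space, an estimator with query time $\min\{n,\epsilon^{-2}\}/r$ needs nonamortized time $\Omega(\log r/\log w+\log^2r/w)$ per interval. Thus, for $w=\Theta(\log n)$ and $n^{-1/2}\le\epsilon\le n^{-\Omega(1)}$, nonamortized time $o(\log n)$ per interval forces query time $\epsilon^{-2+o(1)}$. Lower bounds for exact answers cannot force query time beyond $O(1/\epsilon)$. For $w=\Theta(\log n)$, a cell-probe algorithm matches our trade-off when $r$ is large or small, and is always within a factor $O(\log\log n)$ of it. (2) The $O(\log n)$ range sampling procedure of Pavan and Tirthapura is optimal among programs built from affine maps, floors, and comparisons. This holds on average and after arbitrary preprocessing of the hash function.

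**Key words.** data streams, range efficiency, distinct elements, cell-probe lower bounds, floor sums

**AMS subject classifications.** 68Q17, 68P05, 68W20

## 1. Introduction.

For a stream of single integers, the number of distinct elements can be estimated in optimal space with constant worst-case time per item and per query [KNW10]. Reductions between streaming problems often produce a whole interval of integers in one step [BKS02]. An algorithm that handles an interval without visiting its members is called *range-efficient*.

For constant failure probability, the range-efficient algorithm of Pavan and Tirthapura [PT07] uses $O(\epsilon^{-2})$ words, $O(\log\frac n\epsilon)$ amortized time per interval, and $O(1)$ time per query. Its main tool is a Euclid-like procedure, Hits, which counts the members of an interval that a linear hash function selects. In section 1.3 of their paper, the authors compare their space bound with known lower bounds and observe that nothing comparable is available for time. We study how far the time can be reduced, both for Hits and for the problem as a whole.

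**DEFINITION 1.** *An $\epsilon$-estimator receives intervals contained in $[1,n]$. For every fixed stream, a query returns a number within $\epsilon F_0$ of $F_0$ with probability at least $2/3$. The estimator has update time $t_u\ge1$ and query time $t_q\ge1$ if, for every fixed stream, each interval takes expected time at most $t_u$ and a query takes expected time at most $t_q$.*

This definition covers worst-case bounds but not amortized bounds.

We measure time in the cell-probe model [Yao81]. Cells and their addresses have $w\ge\log n$ bits, and memory is initially zero. An operation is a finite decision tree that reads and overwrites cells, and only these probes are charged. Computation and access to a random string are free. Logarithms are binary, and $n\ge4$.

### 1.1. Our results.

Let $k=\min\{n,\epsilon^{-2}\}$ and $2\le r\le k$.

- **A lower bound for every estimator (Theorem 2).** Query time $k/r$ requires
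$$t_u=\Omega\left(\frac{\log r}{\log w}+\frac{\log^2r}{w}\right).$$
The estimator may be adaptive and may use any amount of space. The stream has no deletions.

- **A nearly matching algorithm (Theorem 3).** If $w$ is at least a suitable constant times $\log n$, query time $O(k/r)$ is attainable with
$$t_u=O\left(1+\frac{\log r}{\log(2+w/\log r)}\right).$$
This is a cell-probe algorithm, and it is not designed to use small space.

- **Optimality of Hits (Theorem 1).** Suppose a random linear hash function selects each integer with probability $P\le1/2$. Counting exactly the selected integers in a random prefix of $[1,n]$ takes $\Omega(\log(Pn))-O(1)$ floors and comparisons on average, even if affine maps are free. The program may depend arbitrarily on the hash function. It may not use bitwise operations, or multiply or divide by numbers that depend on the prefix.

### 1.2. Consequences.

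Take $w=\Theta(\log n)$ and fix $\eta>0$.

**A threshold at logarithmic update time.** Let $n^{-1/2}\le\epsilon\le n^{-\eta}$. With $O(\log n)$ probes per interval, queries take constant time. With $o(\log n)$ probes, they take time $\epsilon^{-2+o(1)}$, about the cost of reading the whole sample of [PT07]. So the time bounds of [PT07], if demanded of every item, are optimal in this range. They stay optimal even if queries may take time $\epsilon^{-1.99}$.

**Intervals are harder than single items.** For every $\epsilon$, constant update time forces query time at least $k/\log^{O(1)}n$.

**The trade-off.** The optimal update time is $\Theta(\log n)$ for $r\ge n^\eta$. It is $\Theta(1+\log r/\log\log n)$ for $\log r\le\log^{1-\eta}n$. In between, the bounds differ by a factor $O(\log\log n)$.

**Amortization.** The exclusion of amortized bounds is necessary. For $n\le\epsilon^{-2}$, the union-find structure of Gabow and Tarjan [GaT85] maintains $F_0$ exactly over $m$ intervals in total time $O(m+\epsilon^{-2})$.

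### 1.3. Related work.

Range efficiency was introduced by Bar-Yossef, Kumar, and Sivakumar [BKS02], and further algorithms for $F_0$ appear in [PT07, SP09]. The lower bound of Indyk and Woodruff [IW03] concerns space. Larsen, Nelson, and Nguyen [LNN15] bound the update time of nonadaptive algorithms for streams with deletions. Bringmann et al. [BLN+24] bound the number of oracle calls needed to estimate a union of arbitrary sets. None of these lower bounds applies to time in our setting.

The closest work is by Yu [Yu16]. He shows that maintaining the *exact* size of a union of intervals, under insertions and deletions, requires query time $n^{1-o(1)}$ if updates take time $o(\log n)$. He builds on the partial sums bound of Pătraşcu and Demaine [PD06] and the threshold phenomenon of Pătraşcu and Thorup [PăT11].

An $\epsilon$-estimator is exact only while $F_0=O(1/\epsilon)$. For such streams, constant update time and $O(1/\epsilon)$ query time suffice (Lemma 9). To reach $\epsilon^{-2}$, we need a lower bound that survives additive errors of nearly $\sqrt{F_0}$.

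Several of our ingredients are borrowed.

- The hard distribution is essentially Yu's, and charging probes to a tree over time is from [PD06].
- Running tests on copies of the memory is from [PăT11].
- Separating two sets of cells by a random set follows [HW07, PăT11, Yu16].
- Reusing one small set of cells for many inputs is in the spirit of cell sampling [Lar12] and its verified form [Ko26].
- Collecting nearly orthogonal vectors comes from proofs [Vid12, She12] of the gap-Hamming lower bound [CR12].

The new part is the argument of sections 4.3 and 4.4, which makes these ideas work together for approximate answers.

Lower bounds for programs with integer division have a long history [JMW89, MST91, DM04]. We know of none for range sampling. Our Lemma 1 adapts a parity argument that Lubin, Zadik, and Vielma [LZV17] call the midpoint lemma. The new part is the construction of large sets to which it applies.

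**Organization of this paper.** Section 2 outlines the proofs. Section 3 treats range sampling, and section 4 proves the main lower bound. Section 5 gives the algorithm. Notation introduced in sections 3, 4, and 5 is local to each.

## 2. A high level overview.

### 2.1. Range sampling.

Suppose that a program takes the same branches on two inputs, and that its floors have the same parities on both. Then it is affine along the two inputs and their midpoint. We therefore look for large sets in which every pair violates this property for the counting function.

A linear hash function nearly repeats itself at every scale. With constant probability, a block of selection bits appears three times at equal distances, with one more selected integer in the second gap than in the first. Joining the first and third copies doubles our sets. This can happen at logarithmically many scales.

### 2.2. Range-efficient $F_0$.

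Divide the universe into $B$ blocks. If we cover a suffix of each block and ask for $F_0$, we learn a sum of $B$ prefix sums with error $\sqrt B$. Each answer is thus an approximate linear equation in the lengths of earlier intervals.

If the estimator is fast, then some period of time reads few cells from the period before it. We guess those cells. We also guess a set of addresses within which simulating the estimator is safe. We can then run the estimator on fresh choices of suffixes and collect equations.

Each new equation is, with constant probability, both accurate and far from the span of its predecessors. It then shrinks the set of possible earlier inputs by much more than a constant factor. After enough equations, we have learned more than the guesses can account for.

## 3. Lower bound for range sampling.

**PROBLEM 1.** *Let $p$ be prime, $1\le L\le p/2$, $1\le N\le p$, and $a,b\in\mathbb Z_p$. Put $\chi(i)=1$ if $(ai+b)\bmod p<L$, and $\chi(i)=0$ otherwise. Given $x\in[1,N]$, compute $F(x)=\sum_{i=1}^x\chi(i)$.*

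### 3.1. The model.

An *$s$-way floor tree*, for $s\ge2$, is a computation tree with input $x$. A *form* at a node is an affine function, with arbitrary real coefficients, of $x$ and the values computed above that node. Each internal node does one of two things:

1. It computes the floor of a form and passes to its only child.
2. It partitions $\mathbb R$ into at most $s$ intervals and branches on the one that contains the value of a form.

A leaf outputs a form. The *cost* of $x$ is the number of internal nodes on its path. A lookup in a precomputed table of $s$ entries costs one branch.

In Hits, the successive moduli, common differences, and regions depend only on $p$, $a$, and $L$. Each recursive call applies $O(1)$ affine maps, divisions by these constants, and comparisons to the starting point and the length. Hence Hits gives a 2-way floor tree of cost $O(\log N)$.

**THEOREM 1.** *There are absolute constants $c,c'>0$ with the following property. For each $(a,b)$, take any $s$-way floor tree that solves Problem 1. The expected cost, over uniform $a$, $b$, and $x$, is at least*
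$$\frac{c\log(NL/p)-c'}{\log s}.$$

Sampling level $\ell$ of [PT07] has $N=n$ and $L=\lfloor p/2^\ell\rfloor$. For constant $s$, the bound is therefore $\Omega(\log n)$ whenever $1\le\ell\le(1-\eta)\log n$.

### 3.2. Clusters.

A *cluster* is a set of positive integers such that, for any two distinct members $x$ and $y$, the sum $x+y$ is even and
$$F(x)+F(y)>2F\left(\tfrac{x+y}2\right).$$

**LEMMA 1.** *The total cost of a cluster $C\subseteq[1,N]$ is at least $|C|\log|C|/\log s$.*

*Proof.* The *record* of an input lists its branch outcomes and the parities of its floors, in order. Suppose that distinct $x,y\in C$ have the same record. We claim that $(x+y)/2$ follows their path, and that each of its values is the average of theirs.

The claim is preserved at a branch because intervals are convex. At a floor, suppose the two forms lie in $[j,j+1)$ and $[j',j'+1)$. Since $j+j'$ is even, their average has floor $(j+j')/2$. At the leaf, the claim contradicts the definition of a cluster.

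So the members of $C$ have distinct records. These form a prefix-free code over $s$ letters, and Kraft's inequality gives the bound. ∎

For a segment $U$ of consecutive positive integers, let $\Psi(U)$ be the maximum of $\sum_C|C|\log|C|$ over partitions of $U$ into clusters. It depends only on the word $(\chi(i))_{i\in U}$. For fixed $a$ and uniform $b$, the distribution of this word depends only on $|U|$. Define
$$\phi_a(Q)=\inf_{|U|\ge Q}\frac{E_b[\Psi(U)]}{|U|}.$$
This function is nonnegative and nondecreasing.

For a positive integer $Q$, put $H=32Q$ and $G=p/(32H)$. Let $\|\cdot\|$ denote the distance to the nearest integer. Call $a$ *$Q$-regular* if there are coprime integers $A\in(H/2,H]$ and $d\in(G/2,G]$ such that
$$aA\equiv d\pmod p\qquad\text{and}\qquad\|AL/p\|>1/16.$$

**LEMMA 2.** *If $a$ is $Q$-regular, then $\phi_a(256Q)\ge\phi_a(Q)+2^{-10}$.*

*Proof.* Let $U$ be a segment with first element $x$ and length less than $2Q$. Call $U$ *matched* if $U$, $U+A$, and $U+2A$ carry the same word and
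$$F(x+2A)-2F(x+A)+F(x)=1.\tag{1}$$
We first show that $U$ is matched with probability at least $2^{-8}$ over $b$.

Write $h(i)=ai+b\in\mathbb Z_p$ and $J=\{-d,\dots,-1\}\subset\mathbb Z_p$. Since $h(i+A)=h(i)+d$,
$$\chi(i+A)-\chi(i)=\mathbf 1[h(i)\in J]-\mathbf 1[h(i)\in J+L].\tag{2}$$
The left side of (1) is the sum of (2) over $x<i\le x+A$. The $2A$ events in this sum are pairwise disjoint, for the following reasons.

- Two events of the same kind would give $au\equiv d'$ with $0<u<A$ and $|d'|<d$. Then $p$ divides $ud-Ad'$, whose absolute value is below $2HG=p/16$. So $ud=Ad'$, and $A$ divides $u$, which is impossible.
- Two events of different kinds would give $au\equiv L+d'$ with $|u|<A$ and $|d'|<d$. Then $AL\equiv ud-Ad'$, contradicting $\|AL/p\|>1/16$.

Hence (1) holds with probability exactly $Ad/p$. By (2), the three words fail to agree with probability at most $4Q\cdot2d/p\le Ad/(2p)$. So $U$ is matched with probability at least $Ad/(2p)\ge2^{-8}$.

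Suppose that $U$ is matched and $C\subseteq U$ is a cluster. For $y,y'\in C$, possibly equal,
$$F(y)+F(y'+2A)-2F\left(\tfrac{y+y'}2+A\right)=F(y)+F(y')-2F\left(\tfrac{y+y'}2\right)+1>0.$$
Thus $C\cup(C+2A)$ is a cluster. Doubling every cluster of an optimal partition of $U$ gives a partition of $U\cup(U+2A)$ of value $\Psi(U)+\Psi(U+2A)+2|U|$.

Now take a segment of length $\lambda\ge256Q$. Cut off pieces of length $3A$ for as long as doing so leaves at least $Q$ positions. The remainder has length below $97Q\le\lambda/2$. Divide each piece into three parts of length $A$, and cut the three parts identically into blocks with lengths in $[Q,2Q)$.

Partitioning the blocks and the remainder separately has expected value at least $\lambda\phi_a(Q)$. Doubling in the matched triples of blocks adds at least $\frac23\cdot\frac\lambda2\cdot2^{-8}\ge2^{-10}\lambda$ in expectation. ∎

**LEMMA 3.** *There is a constant $c_0\ge256$ such that, if $c_0p/L\le Q\le p/c_0$, then at least $p/2000$ values of $a$ are $Q$-regular.*

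*Proof.* Here $o(1)$ denotes a quantity that tends to zero uniformly as $c_0$ grows. Both $H$ and $G$ are $\Omega(c_0)$. There are therefore $(1+o(1))p/128$ pairs $(A,d)$ in the stated ranges. By Möbius inversion, a fraction $6/\pi^2+o(1)$ of them are coprime.

Put $P=L/p$, and call $A$ *bad* if $\|AP\|\le1/16$. If $P>1/8$, no two consecutive values are bad. If $P\le1/8$, at most $1/(8P)+1\le1/(4P)$ multiples of $P$ lie within $1/16$ of a given integer. The number of bad values is then at most
$$\frac{PH/2+2}{4P}=\left(\frac14+o(1)\right)\frac H2.$$
In both cases, at most a fraction $1/2+o(1)$ of the values of $A$ are bad. Since $6/\pi^2-1/2>1/10$, at least $p/2000$ pairs satisfy all the conditions.

Each such pair yields the regular value $a=dA^{-1}$. If two pairs yield the same $a$, then $dA'\equiv d'A\pmod p$. Both products lie in $(0,p)$, so they are equal, and coprimality makes the pairs equal. ∎

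### 3.3. Proof of Theorem 1.

Consider the scales $Q_i=256^i\lceil c_0p/L\rceil$, for $i\ge0$, that are at most $N/c_0$. There are at least $\frac18\log(NL/p)-O(1)$ of them. By Lemma 2, $\phi_a(N)$ is at least $2^{-10}$ times the number of these scales at which $a$ is regular. By Lemma 3,
$$E_{a,b}[\Psi([1,N])]/N\ge c\log(NL/p)-c'.$$
Apply Lemma 1 to each cluster of an optimal partition of $[1,N]$. ∎

## 4. Lower bound for range-efficient $F_0$.

**THEOREM 2.** *Consider an $\epsilon$-estimator in the cell-probe model with $w\ge\log n$, and with times $t_u$ and $t_q$ as in Definition 1. Let $k=\min\{n,\epsilon^{-2}\}$, and suppose that $r=k/t_q\ge2$. Then*

(a) $t_u=\Omega(\log^2r/w)$, *and*

(b) $t_u=\Omega(\log r/\log w)$.

We prove both parts together and make no attempt to optimize constants. We use the following form of the Chernoff bound.

**FACT 1.** *A sum of independent $[0,1]$-valued variables with mean at most $\mu$ is at least $y>0$ with probability at most $(e\mu/y)^y$.*

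### 4.1. The hard stream.

**Parameters.** For (a), set $\beta=2$ and $g=1$. For (b), let $\beta$ be the least power of two that is at least $w^2$, and set $g=w$. Let $h$ be the largest integer for which
$$\rho=\beta^{2h}\qquad\text{and}\qquad\Delta=\rho^{2^{22}}$$
satisfy $(\rho\Delta)^2\le r/2$.

If $h$ is below an absolute constant, the bound being proved follows from $t_u\ge1$. We may therefore assume that $h$ is sufficiently large. Then $\rho$ and $w\ge\log\rho$ are also large, and $\log\rho=\Theta(\log r)$. Put
$$B=\lfloor k/(\rho\Delta)^2\rfloor\ge t_q,\qquad t=2t_u+1,\qquad\theta=32t/h.$$
Assume, for a contradiction, that
$$\theta\le2^{-18}(\log\rho)/w\ \text{ in case (a)},\qquad\theta\le2^{-18}\ \text{ in case (b)}.\tag{3}$$
Since $h=\log\rho/(2\log\beta)$, refuting (3) proves the theorem. In both cases $\theta\le2^{-18}$. We also note that $\beta^t=\rho^{\theta/64}$.

**The main stream.** Use the first $B\rho\Delta\le n$ integers. Divide them into $B$ *blocks*, each made of $\rho$ *slots* of length $\Delta$, numbered from $0$.

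There are rounds $\tau=0,\dots,\rho-1$. Let $\mathrm{rev}(\tau)$ be the reversal of the $(\log\rho)$-bit representation of $\tau$. In round $\tau$, for each block $b$, insert the first $v_{b,\tau}$ integers of slot $\mathrm{rev}(\tau)$. The values $v_{b,\tau}$ are independent and uniform in $[1,\Delta]$.

**Tests.** Each round ends with a *test*, which runs on a copy of the memory. For each block $b$, choose an independent uniform slot $x_{b,\tau}$, and insert the interval formed by slots $x_{b,\tau},\dots,\rho-1$. Then ask a query and discard the copy.

A test, together with the main stream before it, is a legal stream. It has $\epsilon F_0\le\epsilon B\rho\Delta\le\sqrt B$. Call the test *accurate* if its error is at most $\sqrt B$. Each test is accurate with probability at least $2/3$. A round, including its test, makes at most $tB$ probes in expectation.

### 4.2. Choosing a window.

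Build a complete $\beta$-ary tree over the rounds. A *window* consists of a node whose children contain $\ell\ge\sqrt\rho$ rounds each, together with one child $J$ among its last $\beta/2$ children. For a window, define the following:

- $D=B\ell$;
- $W$ is the set of cells probed by the main stream in the rounds of the node that precede $J$;
- $R$ is the set of cells probed in the rounds of $J$, including their tests.

**LEMMA 4.** *Some window has $E|W\cap R|\le\theta D/16$.*

*Proof.* Charge each cell of $W\cap R$ to a probe of it in the earliest round $\tau\in J$ that probes it. Let $\tau'$ be the last round before $\tau$ in which the main stream probed that cell. The node of the window is the lowest common ancestor of $\tau'$ and $\tau$, and $J$ is its child containing $\tau$. So no probe is charged twice, and $\sum E|W\cap R|\le tB\rho$ over all windows.

There are $h$ values of $\ell$, and for each the sets $J$ cover half of the rounds. Hence $\sum D=hB\rho/2$. Some window therefore has $E|W\cap R|\le2tD/h=\theta D/16$. ∎

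Fix this window. We have $t\le h\le\log D$ and $\theta D\ge D/\log D$. We may therefore bound any fixed polynomial in $tD$ by $2^{\theta D}$.

**Tests as linear equations.** Let $I$ be the first half of the rounds of the node, and let $\ell'=|I|=\beta\ell/2$. Define
$$V=(v_{b,\tau})_{b,\ \tau\in I},\qquad X=(x_{b,\tau})_{b,\ \tau\in J}.$$
The slots used during $I$ are equally spaced, at distance $\rho/\ell'$. The *rank* of a slot is the number of these slots strictly to its left. A uniform slot has each rank in $\{0,\dots,\ell'\}$ with probability at most $1/\ell'$.

Let $\Gamma=[1,B]\times\{0,\dots,\ell'\}$. The *test vector* $z_\tau\in\{0,1\}^\Gamma$ has one $1$ for each block $b$, at the rank of $x_{b,\tau}$. Let $P(V)_{b,i}$ be the sum of the values in the $i$ leftmost slots of block $b$ used during $I$.

In test $\tau\in J$, the value of $F_0$ is $\langle z_\tau,P(V)\rangle$ plus a term that does not depend on $V$. Let $a_\tau$ be the estimator's answer minus that term. The test is accurate exactly when
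$$|\langle z_\tau,P(V)\rangle-a_\tau|\le\sqrt B.$$

Put $\nu=\sum_{\tau\in J}z_\tau$. Then $E\|\nu\|^2\le D+B\ell^2/\ell'\le2D$. Call $(V,X)$ *good* if at least $\ell/3$ of the tests in $J$ are accurate and
$$|W\cap R|\le\theta D,\qquad|W|\le16t\beta D,\qquad|R|\le16tD,\qquad\|\nu\|^2\le32D.$$
By Markov's inequality, this has probability at least $1/2-4/16=1/4$.

Fix the random string and all values $v_{b,\tau}$ with $\tau\notin I$ so that the probability remains at least $1/4$. The set $W$ now depends only on $V$. Call $V$ *nice* if $(V,X)$ is good for at least $1/8$ of all $X$. At least $1/8$ of all $V$ are nice.

### 4.3. Two geometric lemmas.

For an orthogonal projection $\Pi$ on $\mathbb R^\Gamma$ and a test vector $z$, write
$$\mathrm{diag}_\Pi(z)=\sum_{\gamma\in\Gamma}z_\gamma\Pi_{\gamma\gamma},\qquad\mathrm{off}_\Pi(z)=\langle z,\Pi z\rangle-\mathrm{diag}_\Pi(z).$$
The squared distance from $z$ to the range of $\Pi$ is $B-\mathrm{diag}_\Pi(z)-\mathrm{off}_\Pi(z)$.

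**LEMMA 5.** *For every $\Pi$, a random test vector satisfies $\Pr[\mathrm{off}_\Pi(z)\ge B/4]\le\rho^{-B/2^{12}}$.*

*Proof.* For a set $A$ of blocks, write $z=z_A+z_{\bar A}$, where $z_A$ is supported on the blocks in $A$. The average of $\langle\Pi z_A,z_{\bar A}\rangle$ over all $A$ is $\mathrm{off}_\Pi(z)/4$. So the event implies that $\langle\Pi z_A,z_{\bar A}\rangle\ge B/16$ for some $A$.

Fix $A$ and $z_A$, and let $y=\Pi z_A$. Since $\|y\|^2\le B$, the set $Y=\{\gamma:y_\gamma\ge1/32\}$ has at most $2^{10}B$ elements. If $z_{\bar A}$ has $j$ ones in $Y$, then
$$\langle y,z_{\bar A}\rangle\le B/32+\sqrt{jB}.$$
Reaching $B/16$ therefore requires $j\ge B/2^{10}$.

The variable $j$ is a sum of independent indicators, with mean at most $|Y|/\ell'\le2^{10}B/\sqrt\rho$. By Fact 1 and a union bound over $A$, the probability is at most
$$2^B\left(2^{20}e/\sqrt\rho\right)^{B/2^{10}}\le\rho^{-B/2^{12}}.\qquad∎$$

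Let $H_0$ be the span of the $B$ coordinate vectors of rank $0$. Put
$$m_0=\lfloor D/2^{19}\rfloor\ge D/2^{20},\qquad m=gm_0.$$
A *system* is a list $(z^1,a^1),\dots,(z^m,a^m)$ of test vectors and numbers. It is *spread* if each $z^i$ has distance at least $\sqrt{B/2}$ from the span of $H_0$ and $z^1,\dots,z^{i-1}$. We say that $V$ *satisfies* the system if $|\langle z^i,P(V)\rangle-a^i|\le\sqrt B$ for every $i$.

**LEMMA 6.** *A uniform $V$ satisfies a fixed spread system with probability at most $(\rho^2/\Delta)^m$.*

*Proof.* Index the $N=B\ell'$ entries of $V$ by block and by left-to-right order of slots. For $u\in\mathbb R^\Gamma$, let $(\mathcal Lu)_{b,i}=\sum_{i'\ge i}u_{b,i'}$ for $1\le i\le\ell'$. Then $\langle u,P(V)\rangle=\langle\mathcal Lu,V\rangle$. Taking consecutive differences gives $\mathrm{dist}(u,H_0)\le2\|\mathcal Lu\|$.

Let $M$ be the $m\times N$ matrix with rows $\mathcal Lz^i$. Each row has distance at least $\sqrt{B/8}$ from the span of the earlier rows. Hence $\det(MM^T)\ge(B/8)^m$.

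We have $N/m\le2^{19}\beta\le\rho$, so $\binom Nm\le(e\rho)^m$. By the Cauchy–Binet formula, some $m\times m$ minor of $M$ has absolute value at least $(B/(8e\rho))^{m/2}$.

Let $\xi$ be independent of $V$ and uniform in $[-\frac12,\frac12]^N$. Then $V+\xi$ is uniform in a cube of side $\Delta$. Conditioning on the coordinates outside the minor shows that $M(V+\xi)$ has density at most $(8e\rho/B)^{m/2}\Delta^{-m}$.

The entries of $M$ are $0$ or $1$, so $E\|M\xi\|^2\le mB\rho/12$. Suppose that $V$ satisfies the system. Then, with probability at least $1/2$ over $\xi$, the point $M(V+\xi)$ lies within distance $2\sqrt{mB\rho}$ of $(a^1,\dots,a^m)$. That ball has volume at most $(8\pi eB\rho)^{m/2}$. The required probability is therefore at most
$$2(64\pi e^2\rho^2)^{m/2}\Delta^{-m}\le(\rho^2/\Delta)^m.\qquad∎$$

### 4.4. Collecting equations.

A *label* is a pair $(C,j)$. Here $C$ is a set of at most $\theta D$ cells with specified contents, and $j$ is an integer with $0\le j\le16tD$. The number of labels is at most
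$$(\theta D+1)\,2^{2w\theta D}\,(16tD+1)\le2^{3w\theta D}\le\rho^{gD}.\tag{4}$$
The last step uses (3) in case (a), and $g=w$ in case (b).

**LEMMA 7.** *For every nice $V$ there is a label $(C,j)$ with the following properties.*

1. *$C\subseteq W$, and its specified contents are the true contents at the start of $J$.*
2. *The set $\mathcal X=\{X:W\cap R=C,\ |R|=j\}$ has probability $\mu\ge(4\beta h)^{-\theta D}$.*
3. *The pair $(V,X)$ is good for at least $1/16$ of the $X\in\mathcal X$.*

*Proof.* Since $V$ is nice, $|W|\le16t\beta D$. So $W$ has at most $(16et\beta/\theta)^{\theta D}\le(2\beta h)^{\theta D}$ subsets of size at most $\theta D$.

The labels with property 1 define disjoint sets $\mathcal X$, which together contain every good $X$. The sum over these sets of
$$\Pr[X\in\mathcal X\text{ and good}]-\Pr[X\in\mathcal X]/16$$
is at least $1/8-1/16=1/16$. Some term is therefore at least
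$$\frac{(2\beta h)^{-\theta D}}{16(16tD+1)}\ge(4\beta h)^{-\theta D}.$$
Its label has properties 2 and 3. ∎

The memory at the start of the node does not depend on $V$. To *simulate $X$ with $C$*, overwrite that memory with the contents specified by $C$, and run the rounds of $J$ with their tests. Let $R_C(X)$ be the set of cells probed. For a set $S$ of addresses, define
$$\mathcal Y(S)=\{X:\ C\subseteq R_C(X)\subseteq C\cup S,\ \ |R_C(X)|=j\}.$$

The following procedure has no access to $V$.

**PROCEDURE Collect.**

1. Choose a label $(C,j)$ uniformly.
2. Perform $g$ *stages*. In each stage, do the following.
   - Form a fresh set $S$ by including each address independently with probability $1/\beta$. Abort if $\mathcal Y(S)$ is empty.
   - Perform $m_0$ *steps*. In each step, choose $X\in\mathcal Y(S)$ and $\tau\in J$ uniformly, simulate $X$ with $C$, and output $(z_\tau,a_\tau)$.

Fix a nice $V$. A step *succeeds* if $V$ satisfies its equation and its vector has distance at least $\sqrt{B/2}$ from the span of $H_0$ and all vectors output earlier.

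**LEMMA 8.** *Suppose that Collect chose the label of Lemma 7. Whatever the earlier stages output, a stage completes with all its steps successful with probability at least $\rho^{-D}$.*

*Proof.* We first discard the inputs that overlap heavily with earlier stages. We then find a suitable $S$, and finally analyze one step.

*First part.* Let $\Pi$ project onto the span of $H_0$ and the vectors from earlier stages. Its rank is at most $B+(g-1)D$. Hence $\operatorname{tr}\Pi/(B\ell')\le\kappa$, where $\kappa=\rho^{-1/2}$ in case (a) and $\kappa=3/w$ in case (b).

In both cases $\kappa$ is small and $4\beta h\le\min\{\rho,\kappa^{-4}\}$. In case (b), this uses $\beta<2w^2$ and $h\le w$. Therefore
$$\mu\ge\rho^{-\theta D}\qquad\text{and}\qquad\mu\ge\kappa^{4\theta D}.$$

For uniform $X$, the quantity $\sum_{\tau\in J}\mathrm{diag}_\Pi(z_\tau)$ is a sum of $D$ independent $[0,1]$-valued variables. Its mean is at most $\ell\operatorname{tr}\Pi/\ell'\le\kappa D$. By Fact 1, it exceeds $D/96$ with probability at most
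$$(96e\kappa)^{D/96}\le\kappa^{D/200}\le\mu/32.$$
Call $X\in\mathcal X$ *usable* if $(V,X)$ is good and this quantity is at most $D/96$. The usable inputs have probability at least $\mu/32$.

*Second part.* The event $S\cap W=\emptyset$ has probability at least
$$(1-1/\beta)^{16t\beta D}\ge\beta^{-32tD}=\rho^{-\theta D/2}.$$
Condition on it.

At the start of $J$, the simulated and true memories agree outside $W\setminus C$. If either execution avoids $W\setminus C$, the two executions coincide. The true one avoids it when $X\in\mathcal X$, and the simulated one avoids it when $X\in\mathcal Y(S)$. Consequently
$$\mathcal Y(S)=\{X\in\mathcal X:R\setminus C\subseteq S\},$$
and all simulations in this stage give the estimator's true answers.

Every $X\in\mathcal X$ belongs to $\mathcal Y(S)$ with the same conditional probability
$$q=\beta^{-(j-|C|)}\ge\rho^{-\theta D/4}.$$
Let $y(S)$ be the probability of $\mathcal Y(S)$ under uniform $X$, and let $u(S)$ be that of its usable part. Then $E[u-y/64]\ge q\mu/64$. Since $u\le1$, we have $u-y/64\ge q\mu/128$ with conditional probability at least $q\mu/128\ge\rho^{-2\theta D}$.

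Thus, with overall probability at least $\rho^{-3\theta D}$, the set $S$ avoids $W$ and satisfies
$$u\ge y/64\qquad\text{and}\qquad u\ge\rho^{-2\theta D}\ge\rho^{-D/2^{17}}.\tag{5}$$
Fix such an $S$.

*Third part.* Consider a step of this stage. Let $\Pi'$ project onto the span of $H_0$ and all vectors output so far. Then $\Pi'-\Pi$ is an orthogonal projection of rank at most $m_0$, so its squared diagonal entries sum to at most $m_0$. For usable $X$, the Cauchy–Schwarz inequality gives
$$\sum_{\tau\in J}\mathrm{diag}_{\Pi'}(z_\tau)\le\frac D{96}+\|\nu\|\sqrt{m_0}\le\frac D{96}+\frac D{128}\le\frac D{48}.$$
Hence at most $\ell/12$ of its tests have $\mathrm{diag}_{\Pi'}(z_\tau)>B/4$.

Call $X$ *degenerate* if at least $\ell/12$ of its tests have $\mathrm{off}_{\Pi'}(z_\tau)\ge B/4$. Under uniform $X$ the test vectors are independent. By Lemma 5 and (5), the degenerate inputs have probability at most
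$$2^\ell\rho^{-D/(12\cdot2^{12})}\le\rho^{-D/2^{16}}\le u/2.$$
So a uniform member of $\mathcal Y(S)$ is usable and nondegenerate with probability at least $u/(2y)\ge1/128$.

For such an input, at least $\ell/3-2\ell/12=\ell/6$ tests are accurate and have both $\mathrm{diag}_{\Pi'}$ and $\mathrm{off}_{\Pi'}$ at most $B/4$. Choosing one of them makes the step succeed. Each step therefore succeeds with conditional probability at least $1/768>2^{-10}$.

The whole stage succeeds with probability at least $\rho^{-3\theta D}2^{-10m_0}\ge\rho^{-D}$. ∎

### 4.5. Proof of Theorem 2.

Choose $V$ uniformly and run Collect independently of it. Consider the event that the output is a spread system satisfied by $V$.

At least $1/8$ of all $V$ are nice. By (4) and Lemma 8, the event has probability at least
$$\tfrac18\rho^{-2gD}\ge\tfrac18\rho^{-2^{21}m}.$$
By Lemma 6, applied after conditioning on the output, it has probability at most
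$$(\rho^2/\Delta)^m=\rho^{-(2^{22}-2)m}.$$
These bounds are incompatible. Hence (3) fails in both cases. ∎

## 5. A nearly matching algorithm.

**THEOREM 3.** *Let $w\ge c\log n$ for a sufficiently large constant $c$, and let $2\le r\le k=\min\{n,\epsilon^{-2}\}$. In the cell-probe model there is an $\epsilon$-estimator with worst-case times*
$$t_q=O(k/r)\qquad\text{and}\qquad t_u=O\left(1+\frac{\log r}{\log(2+w/\log r)}\right).$$

The construction combines standard tools: trees with packed counters, nested samples as in [GT01], and a rough estimate from an extreme hash value as in [FM85].

### 5.1. An exact structure.

**LEMMA 9.** *Let $2\le\sigma\le n^{O(1)}$ be an integer. The union $Z$ of the inserted intervals can be maintained with $O(1+\log\sigma/\log(2+w/\log\sigma))$ probes per interval, so that:*

- *computing $|Z|$ takes $O(1+|Z|/\sigma)$ probes;*
- *after that computation, each membership test takes $O(\sigma)$ probes;*
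- *listing $Z$ takes $O(1+\sigma|Z|)$ probes.*

*Proof.* Cut the universe into chunks of $\sigma$ integers. Give each chunk a balanced tree of degree $\min\{\sigma,\,2+\lfloor w/\log\sigma\rfloor\}$. A node stores, in $O(1)$ cells, the number of marked leaves below each child. Once a child is completely marked, everything stored below it is ignored. Marking a range visits at most two root-to-leaf paths. It declares the children between them completely marked and recomputes the counts along them.

An insertion marks its portions in the first and last chunks that it meets. It updates the total number of marked leaves and a list of the chunks that contain marks. Suppose that chunks $i,\dots,i'$ lie strictly between those two. The insertion then sets $\mathrm{reach}[i]$ to $\max\{\mathrm{reach}[i],i'\}$. If that entry was previously unset, it appends $i$ to a second list.

All chunks described by the reach entries lie inside $Z$, so there are at most $|Z|/\sigma$ of them. To compute $|Z|$, read the second list, its reach entries, and the roots of the chunks they describe. Then correct the total. A membership test reads one more tree. Listing $Z$ also reads all trees in the first list. ∎

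### 5.2. Proof of Theorem 3.

If $k=n$, use Lemma 9 with $\sigma=\lceil r\rceil$. Otherwise $k=\epsilon^{-2}$. Put $M=\max\{\lceil r\rceil,\lceil\log n\rceil,400\}$ and $\sigma=M^2$.

**Samples and phases.** The random string assigns an independent uniform hash value in $[0,1]$ to every integer. For a large constant $c_1$, let $p_j=\min\{1,c_1kM^{-j}\}$. Let $U_j$ be the set of integers with hash value at most $p_j$. An interval meets $U_j$ in a range of consecutive members of $U_j$, which can be found without probes.

We store the integer with the least hash value $\lambda$ seen so far. The current *phase* is
$$\min\{\lfloor\log_M(1/\lambda)\rfloor,\ \lceil\log_M(20n)\rceil\}.$$
For each $j$, keep two structures from Lemma 9: $A_j$ over the universe $U_j$, and $A'_j$ over $U_{j+5}$. A bit mask of $O(1)$ cells records which $A'_j$ are nonempty.

**When an interval arrives.** Update $\lambda$, and let $i$ be the resulting phase. Insert the interval into $A_i,\dots,A_{i+4}$ and $A'_i$. These six insertions meet the stated update bound. Indeed, if $M>\lceil r\rceil$, then $\log M=O(\log w)$ and each takes $O(1)$ probes.

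**When a query arrives.** Return $0$ if the stream is empty. Otherwise let $j$ be the current phase, and let $Z$ be the union of the stream.

The structure $A_j$ accounts for all intervals of phases $j-4$ through $j$. For $i\le j-5$ we have $U_j\subseteq U_{i+5}$. Compute the size of $A_j$, list the nonempty $A'_i$ with $i\le j-5$, and test their members that lie in $U_j$ against $A_j$. This gives $|Z\cap U_j|$ exactly. Return $|Z\cap U_j|/p_j$.

**Accuracy.** Except with probability $1/20+e^{-20}$, we have $1/(20F_0)\le\lambda\le20/F_0$. Then $j$ is one of at most two values determined by $F_0$. Each of these values satisfies $p_jF_0\le20c_1kM$, and either $p_j=1$ or $p_jF_0\ge c_1k/20$. By Chebyshev's inequality, both values give relative error at most $\epsilon$, except with probability $40/c_1$.

**Query time.** For these two values, $E|Z\cap U_j|=O(kM)$. So computing the size of $A_j$ contributes $O(1+k/M)$ expected probes.

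Order the members of $Z$ by first appearance. For $i\le j-5$, every member of $A'_i$ precedes all integers of $Z$ with hash value at most $M^{-i-1}$. The expected number of integers that do so and lie in $U_{i+5}$ is at most $p_{i+5}M^{i+1}\le c_1kM^{-4}$. There are $O(M)$ phases, and each listed integer costs $O(M^2)$ probes. The lists therefore contribute $O(k/M)$ expected probes.

Stop the query after a sufficiently large constant times $1+k/M$ probes, which is $O(k/r)$. By Markov's inequality, the total failure probability is below $1/3$. ∎

### 5.3. Open questions.

For $w=\Theta(\log n)$, Theorems 2 and 3 leave a gap when $\log r$ is $o(\log n)$ but at least $\log^{1-o(1)}n$. We also do not know whether Theorem 1 remains true when two numbers that depend on the input may be multiplied.
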